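\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathit{Reg}_T^{DB}}
\newcommand{\intA}{\mathrm{int}(\mathcal{A})}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Analysis for Continuous Dueling Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous dueling bandit, a learner minimizes a cost over a convex body while seeing only which of two chosen actions wins a noisy comparison.
For strongly convex and smooth costs, Kumagai (2017) gave an $O(\sqrt{T\log T})$ regret bound for a stochastic mirror descent algorithm.
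We give a short proof of this bound, with the same algorithm, learning rate and leading constant.
A one-line inequality for the link function replaces the study of the convexity and smoothness of the comparison probability.
As a result, we need neither a third derivative of the link nor a lower bound on the regularization parameter.
We also restore a lower-order term missing from the original statement, and show that the statement is false in general without it.
\end{abstract}

\section{Introduction}

People can often say which of two settings of a system they prefer, even when they cannot give a score to either.
The dueling bandit of \citet{yue} models the tuning of a system from such answers.
A hidden cost $f$ ranks the actions, and a link function $\sigma$ turns a difference of costs into a probability of winning.

The main theorem of \citet{kumagai} bounds the regret of a mirror descent algorithm in this model by $O(\sqrt{T\log T})$.
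The apparent obstacle is that the algorithm follows gradients of $y\mapsto\sigma(f(y)-f(a))$, where $a$ is the current action, and this function need not be convex.
The original proof finds a tube on which it is strongly convex, adds a regularizer to keep the exploration inside the tube, and then compares the function with a smoothed version of itself.

None of these steps is needed.
The gradient in question is a positive multiple of $\nabla f(y)$, so an inequality for $\nabla f(y)$ can simply be multiplied through.
What comes out is the cost gap times a slope of $\sigma$, and this product already bounds the dueling regret up to a second-order error.

\subsection{Problem Setup}

Let $\A\subset\R^d$ be compact and convex, with non-empty interior and Euclidean diameter $R$.
In round $t$ the learner picks $a_t,a'_t\in\A$ and sees a bit $F(a_t,a'_t)$.
Given the past and the chosen pair, the bit equals $1$ with probability $P(a_t\succ a'_t)$, the probability that $a_t$ wins.
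With $P^*(a)=\inf_{a'\in\A}P(a\succ a')$, the regret is
\[
\Reg=\sup_{a\in\A}\E\sum_{t=1}^T\bigl(2P^*(a)-P^*(a_t)-P^*(a'_t)\bigr).
\]

\subsection{Modeling Assumption}

We use the assumptions of \citet{kumagai}, with one derivative fewer for both $f$ and $\sigma$.

\begin{ass}\label{a1}
$P(a\succ a')=\sigma(f(a')-f(a))$ for some $f:\A\to\R$ and $\sigma:\R\to[0,1]$.
\end{ass}

\begin{ass}\label{a2}
The cost $f$ is continuously differentiable and $L$-Lipschitz. It is $\alpha$-strongly convex and $\beta$-smooth with $0<\alpha\le\beta$: for all $b,y\in\A$,
\[
\tfrac{\alpha}{2}\|b-y\|^2\le f(b)-f(y)-\nabla f(y)^\top(b-y)\le\tfrac{\beta}{2}\|b-y\|^2 .
\]
\end{ass}

Let $a^*$ minimize $f$, and put $f^*=f(a^*)$ and $B=\max_\A f-f^*$.

\begin{ass}\label{a3}
The link satisfies $\sigma(-s)=1-\sigma(s)$.
On $[-B,B]$ it is twice differentiable, with $0<l_0\le\sigma'\le L_0$ and $\sigma''\le B_2$.
On $[0,B]$ it is concave.
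\end{ass}

By symmetry, $\sigma(0)=\frac12$, $\sigma'$ is even, and $|\sigma''|\le B_2$.
Since $P^*(a)=\sigma(f^*-f(a))$, we have
\begin{equation}\label{eq:regret}
\Reg=\E\sum_{t=1}^T\bigl(r(a_t)+r(a'_t)\bigr),
\qquad r(a):=\sigma(f(a)-f^*)-\tfrac12\in[0,\tfrac12].
\end{equation}

\subsection{Related Work and Our Contributions}

{\bf Dueling bandit problem:}
\citet{yue} obtained regret $O(T^{3/4})$ by estimating the gradient of a smoothed comparison probability.
The proof of the $O(\sqrt{T\log T})$ bound in \citet{kumagai} uses six lemmas.
Besides the steps described above, it uses the self-concordance of a Fenchel conjugate.
\citet{cheng} extended the algorithm to corrupted feedback, keeping the Lipschitz condition on $\sigma''$ and the lower bound on the regularizer.

\medskip\noindent
{\bf Optimization with one-point bandit feedback:}
The gradient estimate through the divergence theorem comes from \citet{flaxman}.
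Barrier-based exploration with a comparator moved off the boundary is due to \citet{abernethy}, and was applied to smooth losses by \citet{sahatewari}.
\citet{hazan} added the growing quadratic regularizer.
Our Lemma~\ref{lem:md} is the standard estimate of this literature, which we prove using the Bregman identity of \citet{chen}.

\medskip\noindent
{\bf Optimization with noisy comparison feedback:}
Two works on other algorithms are the closest to ours in technique.
\citet{skm} write the mean of a comparison estimator as an average of gradients weighted by slopes of the link.
They apply convexity and smoothness under this weight to bound query complexity.
\citet{lu} use the same identity on ellipsoids, and apply strong convexity and smoothness at a common sample point.
Thus \eqref{eq:mean} and \eqref{eq:three} below are not new; the latter is also the shifted-point idea of \citet{devolder}.

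\citet{lu} obtain $O(\sqrt{T\log T})$ cost regret even for changing costs, with symmetric queries and a known value of $\sigma'(0)$.
They split the mean estimator into a smoothed gradient and a bias vector, and bound the bias through $\sigma'''$.
For a fixed cost the gap $f(a)-f^*$ is non-negative.
We use this sign to dispense with the splitting, the bias estimate and the third derivative, and we bound the dueling regret without passing through the cost regret.

\medskip\noindent
{\bf Our contributions:}
\begin{itemize}
\item We derive Kumagai's rate from a single-round estimate (Lemma~\ref{lem:round}) and the standard mirror descent estimate. The step that we add to the known tools is the scalar inequality \eqref{eq:link}.
\item With two more elementary bounds (Lemma~\ref{lem:crude}), we obtain the stated leading constant $4$. The last display of the original proof evaluates to $8$.
\item We identify a term missing from the original statement and prove that a correction is necessary.
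\end{itemize}

\section{Algorithm and Main Result}

\subsection{Stochastic Mirror Descent Algorithm}

\begin{df}
A convex $C^3$ function $\psi$ on $\intA$ is self-concordant if it tends to infinity at the boundary and
$|\nabla^3\psi(a)[h,h,h]|\le2(h^\top\nabla^2\psi(a)h)^{3/2}$ for all $a,h$.
It is $\nu$-self-concordant if also $(\nabla\psi(a)^\top h)^2\le\nu\,h^\top\nabla^2\psi(a)h$ for all $a,h$.
Its Bregman divergence is $D_\psi(b,a)=\psi(b)-\psi(a)-\nabla\psi(a)^\top(b-a)$.
\end{df}

We quote only the following textbook facts; see \citet[Theorems 4.1.5 and 4.1.7]{nesterov} and \citet[Section 2.3]{nn}.
Let $\psi$ be self-concordant, $a\in\intA$, $b\in\R^d$, and $q=\|\nabla^2\psi(a)^{1/2}(b-a)\|$.
\begin{itemize}
\item[(S1)] If $q\le1$, then $b\in\A$.
\item[(S2)] If $b\in\intA$, then $D_\psi(b,a)\ge q-\log(1+q)$.
\item[(S3)] If $\psi$ is $\nu$-self-concordant, then $\nu\ge1$, and $\psi((1-\eps)b+\eps a)-\psi(a)\le\nu\log(1/\eps)$ for $b\in\A$ and $0<\eps\le1$.
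\end{itemize}

\begin{algorithm}[h]
\caption{NC-SMD \citep{kumagai}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} a $\nu$-self-concordant function $\calR$, a horizon $T$, parameters $\eta,\lambda>0$ and $\mu\ge0$
\STATE $a_1=\arg\min\calR$
\FOR{$t=1$ to $T$}
\STATE $\calR_t(a)=\calR(a)+\frac{\lambda\eta}{2}\sum_{i=1}^t\|a-a_i\|^2+\mu\|a\|^2$ and $H_t=\nabla^2\calR_t(a_t)$
\STATE $a'_t=a_t+H_t^{-1/2}u_t$, where $u_t$ is a fresh uniform unit vector
\STATE $\hat g_t=F(a_t,a'_t)\,d\,H_t^{1/2}u_t$
\STATE $a_{t+1}$ solves $\nabla\calR_t(a_{t+1})=\nabla\calR_t(a_t)-\eta\hat g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Adding a convex quadratic preserves self-concordance, so $a'_t\in\A$ by (S1).
The update is well defined because $\calR_t$ is strongly convex and tends to infinity at the boundary.
The iterates depend continuously on the earlier directions and bits, which range over a compact set, so all expectations below are finite.

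The original pseudocode prints the bit as $F(a'_t,a_t)$, which would reverse the mean of $\hat g_t$.
Its analysis (Lemma 8 there) uses the bit with mean $\sigma(f(a'_t)-f(a_t))$.
That bit is $F(a_t,a'_t)$, and we have written it accordingly.

\subsection{Main Result: Regret Bound}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $0<\lambda\le l_0\alpha/2$, $\mu\ge0$ and $T\ge2$. Take
\[
M=\frac{B_2L^2+L_0\beta}{2\lambda},\qquad
\text{any } C\ge\nu+M,\qquad
\eta=\frac1{2d}\sqrt{\frac{C\log T}{T}} .
\]
Then Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\Reg\le4d\sqrt{CT\log T}+\frac{2\mu R^2}{\eta}.
\end{equation}
The last term can be deleted whenever $120\mu R^2\le C\log T$.
\end{thm}

Theorem 4 of \citet{kumagai} concerns the special case
\[
C=\nu+\frac{B_2L^2+(L+1)L_0\beta}{2\lambda},\qquad
\mu\ge(L_0^3L_2/\lambda)^2,\qquad T\ge C\log T,
\]
where $L_2>0$ is a Lipschitz constant of $\sigma''$. It asserts that
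\begin{equation}\label{eq:printed}
\Reg\le4d\sqrt{CT\log T}+2LL_0R .
\end{equation}
(For $T=1$ this is immediate from $r\le LL_0R$.)
Theorem~\ref{thm:main} gives \eqref{eq:printed} verbatim for each fixed $\mu$ once $T$ is large, and for every $T$ with the newly allowed choice $\mu=0$.
In the remaining cases it adds the lower-order term $2\mu R^2/\eta=O(\sqrt{T/\log T})$.
Some such term is unavoidable: Section~\ref{sec:lower} shows that \eqref{eq:printed} can fail under the original hypotheses.
The original argument loses it in the proof of its Lemma 10, where $D_{\calR_1}(a,a_1)$ is replaced by $\calR(a)-\calR(a_1)$.

\section{Regret Analysis}

We work under the hypotheses of Theorem~\ref{thm:main}; the three lemmas are proved in the appendix.
Note that $M\ge1$, because $L_0\beta\ge l_0\alpha\ge2\lambda$.
Let $\E_t$ denote expectation given the rounds before $t$.
For $0<\eps\le1$, put
\[
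z=(1-\eps)a^*+\eps a_1,\qquad
\kappa=\eps\,\sigma'(0)B,\qquad
G_t=\hat g_t^\top(a_t-z)-\lambda\|a_t-z\|^2 .
\]
Then $z\in\intA$, and $f(z)-f^*\le\eps B$ by convexity.

\subsection{Reduction to a Linear Term}

Any slope of the link converts a cost gap into a bound on dueling regret.
Indeed, for $0\le\Delta\le B$ and $|s|\le B$,
\begin{equation}\label{eq:link}
\sigma(\Delta)-\tfrac12-\sigma'(s)\Delta
=\int_0^\Delta\bigl(\sigma'(v)-\sigma'(|s|)\bigr)\,dv
\le\int_0^{|s|}B_2(|s|-v)\,dv=\tfrac12B_2s^2 ,
\end{equation}
because the first integrand is non-positive for $v\ge|s|$.
The mean of $\hat g_t$ is an average of gradients of $f$ weighted by exactly such slopes, which leads to the following bound.

\begin{lem}\label{lem:round}
In every round,
$\displaystyle\ \E_t[r(a_t)+r(a'_t)]\le2(\E_tG_t+\kappa)+\frac{3M-2}{\eta t}$.
\end{lem}

\subsection{Regret Bound with Bregman Divergence}

Mirror descent controls the sum of the $G_t$ for every sequence of directions and bits.

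\begin{lem}\label{lem:md}
If $\eta d<1$, then
$\displaystyle\ \sum_{t=1}^TG_t\le\frac{\nu\log(1/\eps)+\mu R^2}{\eta}+\frac{\eta d^2T}{2(1-\eta d)}$.
\end{lem}

When $T\ge C\log T$ we have $\eta d\le\frac12$.
Combining the two lemmas with $\eps=1/T$ and $B\le LR$ gives
\begin{equation}\label{eq:quick}
\Reg\le\frac{3C(1+\log T)}{\eta}+2\eta d^2T+2LL_0R+\frac{2\mu R^2}{\eta}.
\end{equation}
The first two terms add up to $(7+6/\log T)\,d\sqrt{CT\log T}$.
This already proves the regret bound up to a numerical factor.

\subsection{The Leading Constant}

To reach the factor $4$, we enlarge $\eps$ and bound the first $\sqrt T$ rounds crudely.
The next lemma serves only this purpose.

\begin{lem}\label{lem:crude}
{\rm(i)} $\E_tG_t+\kappa\ge-d$ in every round. \quad {\rm(ii)} $\sigma'(0)B\le\frac58\sqrt C$.
\end{lem}

\noindent{\bf [Proof of Theorem \ref{thm:main}]}
Put $Q=d\sqrt{CT\log T}$, so that $C\log T/\eta=2Q$ and $\eta d^2T=Q/2$.
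Since $\Reg\le T$ by \eqref{eq:regret}, we may assume $4Q<T$.
Then $\eta d<\frac18$.
Also $T>32\log T$ because $C\ge2$, and for $T\ge2$ this forces $\log T>5$.

By Lemma~\ref{lem:crude}(i), $r(a_t)+r(a'_t)\le1\le2(\E_tG_t+\kappa)+3d$.
So the last term of Lemma~\ref{lem:round} may be replaced by $\min\{3d,(3M-2)/(\eta t)\}$.
This is non-increasing in $t$, so its sum is at most its integral over $[0,T]$, which we split at $\sqrt T$.
With $\eps=T^{-3/4}$, Lemmas~\ref{lem:md} and~\ref{lem:crude}(ii) give
\begin{align*}
\Reg-\frac{2\mu R^2}{\eta}
&\le\frac{3\nu\log T}{2\eta}+\frac87\eta d^2T+\frac54\sqrt C\,T^{1/4}+3d\sqrt T+\frac{(3M-2)\log T}{2\eta}\\
&\le Q\left[3+\frac47+\frac{5}{4T^{1/4}\sqrt{\log T}}+\left(\frac{3}{\sqrt{C\log T}}-\frac2C\right)\right].
\end{align*}
Since $\log T>5$, the third term in the bracket is below $\frac16$.
By the AM--GM inequality, the last term is at most $9/(8\log T)<\frac9{40}$.
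The bracket is therefore below $3+\frac47+\frac16+\frac9{40}<4-\frac1{30}$, which proves \eqref{eq:main}.
If $120\mu R^2\le C\log T$, then $2\mu R^2/\eta\le Q/30$, and so $\Reg\le4Q$.
\qed

\section{Convergence Rate in Convex Optimization}

If the aim is to minimize $f$, the argument does not even need \eqref{eq:link}.

\begin{cor}
Replace Assumption \ref{a3} by the condition that $\sigma$ is $C^1$ with $0<l_0\le\sigma'\le L_0$ on $[-B,B]$.
Choose the parameters as in Theorem~\ref{thm:main}, reading $B_2$ as $0$, and let $T\ge C\log T$.
Then $l_0\,\E\sum_{t=1}^T(f(a_t)+f(a'_t)-2f^*)$ is at most the right side of \eqref{eq:quick}.
In particular, the average $\bar a_T$ of the $2T$ actions satisfies $\E f(\bar a_T)-f^*=O(\sqrt{\log T/T})$.
\end{cor}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:round} with $r=l_0(f-f^*)$ and with $L_0$ in place of $\sigma'(0)$.
The role of \eqref{eq:link} is played by $l_0\Delta\le\sigma'(s)\Delta$, and the tangent bound for $r(a'_t)$ becomes an equality with slope $l_0$.
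Lemma~\ref{lem:md} does not involve $\sigma$.
The last claim follows from the convexity of $f$.
\end{proof}

\section{Lower Bound for Large $\mu$}\label{sec:lower}

A large $\mu$ keeps the algorithm near its starting point, so no bound of the form \eqref{eq:printed} can hold uniformly in $\mu$.
This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{prop}
If $\eta d\le\frac12$ and $\mu>0$, then
$\Reg\ge2T\bigl(r(a_1)-3LL_0T/\sqrt{2\mu}\bigr)$.
This holds for either order of the arguments of $F$ in Algorithm~\ref{alg}.
\end{prop}

\begin{proof}
Let $q=\|H_t^{1/2}(a_{t+1}-a_t)\|$. By (S2) and the update rule,
\[
q-\log(1+q)\le D_{\calR_t}(a_{t+1},a_t)+D_{\calR_t}(a_t,a_{t+1})=\eta\hat g_t^\top(a_t-a_{t+1})\le q/2 ,
\]
so $q\le3$.
Since $H_t\succeq2\mu I$, every action played is within $3T/\sqrt{2\mu}$ of $a_1$.
The claim follows because $r$ is $LL_0$-Lipschitz.
\end{proof}

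Take any instance with $a_1\ne a^*$, and fix $T\ge C\log T$ so large that $2Tr(a_1)$ exceeds the right side of \eqref{eq:printed}.
Then \eqref{eq:printed} fails for all large $\mu$.

Requiring $\mu=(L_0^3L_2/\lambda)^2$ exactly does not help.
For $k\ge1$, replace $\A,f,\calR,\lambda$ by $k\A$, $f(\cdot/k)$, $\calR(\cdot/k)$, $\lambda/k^2$.
This preserves $r(a_1)$ and $LL_0R$ and does not increase $C$ or $L$, while $(L_0^3L_2/\lambda)^2$ grows like $k^4$.

\section{Conclusion}

The regret of NC-SMD can be bounded with no convexity or second-order analysis of the comparison probability.
It is enough to keep the slope of the link as a positive weight and to apply \eqref{eq:link}.
The regularizer $\mu\|a\|^2$, which the local convexity argument required, can be removed from the algorithm.
Our argument relies on $f(a_t)\ge f^*$, so it does not cover costs that change from round to round.

\appendix
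\section{Appendix: Technical Proofs}

\noindent{\bf [Proof of Lemma \ref{lem:round}]}
Condition on the rounds before $t$.
For $x$ uniform in the closed unit ball, put
\[
y=a_t+H_t^{-1/2}x,\qquad s=f(y)-f(a_t),\qquad \phi(x)=\sigma(s),\qquad w=\sigma'(s)\in[l_0,\sigma'(0)].
\]
Both $y$ and $a'_t$ lie in $\A$ by (S1) and have mean $a_t$.
Since $H_t\succeq\lambda\eta tI$, their squared distances from $a_t$ are at most $1/(\lambda\eta t)$.
Given $u_t$, the observed bit has mean $\phi(u_t)$, so the divergence theorem gives
\begin{equation}\label{eq:mean}
\E_t\hat g_t=H_t^{1/2}\,d\,\E_t[\phi(u_t)u_t]=H_t^{1/2}\,\E_t\nabla\phi(x)=\E_t[w\nabla f(y)].
\end{equation}
In Assumption~\ref{a2}, use the upper bound with $b=a_t$ and the lower bound with $b=z$. Subtracting gives
\begin{equation}\label{eq:three}
f(a_t)-f(z)\le\nabla f(y)^\top(a_t-z)+\tfrac\beta2\|y-a_t\|^2-\tfrac\alpha2\|y-z\|^2 .
\end{equation}
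Now apply \eqref{eq:link} with $\Delta=f(a_t)-f^*$ and $|s|\le L\|y-a_t\|$, and then \eqref{eq:three} multiplied by $w$.
Since $w(f(z)-f^*)\le\kappa$, $w\le L_0$ and $w\alpha/2\ge\lambda$,
\begin{align*}
r(a_t)&\le w\,(f(a_t)-f^*)+\tfrac12B_2L^2\|y-a_t\|^2\\
&\le w\nabla f(y)^\top(a_t-z)+\kappa+\lambda M\|y-a_t\|^2-\lambda\|y-z\|^2 .
\end{align*}
Take expectations, using \eqref{eq:mean}, $\E_t\|y-z\|^2=\|a_t-z\|^2+\E_t\|y-a_t\|^2$ and $M\ge1$:
\begin{equation}\label{eq:first}
r(a_t)\le\E_tG_t+\kappa+\frac{M-1}{\eta t}.
\end{equation}
For the second action, the concavity of $\sigma$ on $[0,B]$ and the smoothness of $f$ give
\[
\E_tr(a'_t)-r(a_t)\le\sigma'(\Delta)\,\E_t[f(a'_t)-f(a_t)]\le\frac{L_0\beta}{2\lambda\eta t}\le\frac{M}{\eta t}.
\]
Adding twice \eqref{eq:first} proves the lemma.
\qed

\bigskip
\noindent{\bf [Proof of Lemma \ref{lem:md}]}
Write $D_t=D_{\calR_t}$, where $\calR_0=\calR+\mu\|\cdot\|^2$.
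Expanding the divergences and using the update rule,
\[
\eta\hat g_t^\top(a_t-z)=D_t(z,a_t)-D_t(z,a_{t+1})+\bigl[\eta\hat g_t^\top(a_t-a_{t+1})-D_t(a_{t+1},a_t)\bigr].
\]
Put $\rho=\eta d$ and $q=\|H_t^{1/2}(a_{t+1}-a_t)\|$.
By $\|H_t^{-1/2}\hat g_t\|\le d$ and (S2), the bracket is at most
\[
\rho q-q+\log(1+q)\le-\rho-\log(1-\rho)\le\frac{\rho^2}{2(1-\rho)},
\]
where the left side is largest at $q=\rho/(1-\rho)$.
Moreover, $D_t(z,a_t)=D_{t-1}(z,a_t)+\frac{\lambda\eta}{2}\|a_t-z\|^2$. Hence
\[
\eta G_t\le D_{t-1}(z,a_t)-D_t(z,a_{t+1})+\frac{\rho^2}{2(1-\rho)} .
\]
The sum over $t$ telescopes, and $D_T\ge0$.
Finally, $\nabla\calR(a_1)=0$ and (S3) give
$D_0(z,a_1)=\calR(z)-\calR(a_1)+\mu\|z-a_1\|^2\le\nu\log(1/\eps)+\mu R^2$.
\qed

\bigskip
\noindent{\bf [Proof of Lemma \ref{lem:crude}]}
(i) We keep the notation from the proof of Lemma~\ref{lem:round}.
Strong convexity gives $\nabla f(y)^\top(y-z)\ge-\eps B+\frac\alpha2\|y-z\|^2$, so
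\[
\E_t[w\nabla f(y)^\top(y-z)]\ge-\kappa+\lambda\|a_t-z\|^2 .
\]
The divergence theorem for the field $\phi(x)x$, together with $0\le\phi\le1$, gives
\[
\E_t[w\nabla f(y)^\top(y-a_t)]=\E_t[x^\top\nabla\phi(x)]=d\,\E_t[\phi(u_t)-\phi(x)]\le d .
\]
Subtract the second display from the first and use \eqref{eq:mean}.

(ii) For $a\in\A$, strong convexity gives $f(a)-f^*\le L\|a-a^*\|-\frac\alpha2\|a-a^*\|^2$, so $B\le L^2/(2\alpha)$.
Also $l_0B\le\sigma(B)-\frac12\le\frac12$.
Multiplying these bounds, $B_2B^2\le B_2L^2/(4l_0\alpha)\le M/4\le C/4$.
For $v=B/\sqrt C\le B$, Taylor's formula then gives
$\sigma'(0)v\le\sigma(v)-\frac12+\frac12B_2v^2\le\frac12+\frac18$.
\qed

\end{document}
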